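# When are Two Convex Cones the Recession Cone and the Infinity Cone of the Same Convex Set?

Claude

*Autonomous unpublished manuscript*

The directions of the half-lines which can be drawn within a convex set from each of its points form its recession cone $R$; those which can be drawn from at least one point form its infinity cone $V$. Ernst and Volle determined the possible cones $V$. We determine the possible pairs $(R,V)$ in three situations: when the space has countable dimension, when the space is Banach and $R$ is closed, and when the span of $R$ has infinite codimension equal to the dimension of the space. No topological assumption is made on the convex set. For instance, if $R$ is closed, spans a Banach space and has empty interior, then $V$ ranges exactly over the closed convex cones containing $R$. A closed convex cone $R$ of a Banach space forces $V=R$ if and only if it is a hyperplane or has non-empty interior.

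*Keywords:* Recession cone, infinity cone, exact convex set, spreading cover, ordered Banach space

*2020 Mathematics Subject Classification:* 52A05, 52A07, 46A40, 46B40

## 1. Statement of the problem

By a theorem going back to Steinitz [14], a half-line lying in a closed convex set remains in the set when it is translated so as to start from any other of its points. This fails without closedness, and the single cone of classical recession analysis [13] then splits into two.

We use the notation of Ernst and Volle [5], who follow Jongmans [6]. Convex sets are non-empty, and convex cones contain $0$. For a convex subset $C$ of a real vector space $X$, the *inscribed cone* at $x\in C$, the *recession cone* and the *infinity cone* are
$$
\mathcal I_0(x,C)=\{v: x+\mathbb R_+v\subset C\},\qquad
\mathcal R(C)=\bigcap_{x\in C}\mathcal I_0(x,C),\qquad
\mathcal I(C)=\bigcup_{x\in C}\mathcal I_0(x,C).
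$$
The set $C$ is *exact* if $\mathcal R(C)=\mathcal I(C)$. The *Klee envelope* $\kappa(C)$ is obtained by adding to $C$ the endpoints of its open segments, and $C$ is *linearly closed* if $\kappa(C)=C$.

Taken one at a time, the two cones are understood. Every convex cone is its own recession cone. As for infinity cones, it is proved in [5] that they are the closed convex cones in finite dimension, the unions of ascending sequences of linearly closed convex cones in denumerable dimension and, using the Continuum Hypothesis, all the convex cones in uncountable dimension. These facts say nothing about how far apart the two cones of one set may be. We therefore ask:

**(Q)** *Given two convex cones $R\subset V$ of $X$, is there a convex set $C\subset X$ such that $\mathcal R(C)=R$ and $\mathcal I(C)=V$?*

If there is, we call the pair $(R,V)$ *realizable* in $X$.

The two cones cannot be chosen independently. A plane convex set containing a translate of $\mathbb R_+^2$ has $(1,1)$ in its recession cone, so the pair $(\{0\},\mathbb R_+^2)$ is not realizable in $\mathbb R^2$. In $\mathbb R^3$, the same pair is realized by $\{0\}\cup(\mathbb R_+^2\times(0,1])$.

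Less visible obstructions appear in infinite dimension. In the space of real polynomials, consider the cone of polynomials non-negative on $\mathbb R_+$ and the cone of those non-negative on $\mathbb R$. We shall see that every convex set whose recession cone is the first one is exact, whereas the second one is the recession cone of a convex set containing a line in every direction.

Our answer involves two cardinal numbers, which take over the role played by $\dim X$ in [5]:
$$
\delta(R)=\operatorname{codim}(R-R),\qquad
\rho(R)=\min\{\dim E: E \text{ is a subspace and } R+E=X\}.
$$
Dimensions are algebraic, and $\delta(R)\le\rho(R)\le\dim X$. A convex cone $K$ is *generating* if $K-K=X$. We call it *total* if $K\cup(-K)=X$, that is, if the preorder it defines is total, and *almost total* if $K+F$ is total for some finite-dimensional subspace $F$.

The main result (Theorem 5.1, Section 5) solves problem (Q) in three situations.

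When $\rho(R)$ is countable, and hence for all pairs in a space of countable dimension, there are exactly two obstructions. The first is a version relative to $R$ of the covering condition of [5]. The second is that $V$ must equal $\kappa(R)$ whenever $R$ is almost total and $V$ is generating.

When $R$ is a closed cone of a Banach space, separable or not, the answer depends on $\delta(R)$. If $\delta(R)$ is infinite, the possible cones $V$ are the directed unions of at most $\delta(R)$ linearly closed convex cones containing $R$. If $\delta(R)$ is finite, $V$ must be closed. All closed convex cones $V\supset R$ then occur, except for the generating cones $V\neq R$ when $\rho(R)$ is finite.

Finally, when $\delta(R)=\rho(R)$ is infinite, the covering condition alone decides.

Apart from [5], the closest work known to us is the following. Proper convex sets containing a line in every direction go back to the ubiquitous sets of Klee [8] (see also [4]); here we prescribe their recession cone. Larman [9] and Brøndsted [3] solved in $\mathbb R^n$ the realization problem for a third cone, the inner aperture. In finite dimension, our second obstruction is close to the comparison between the recession cones of a set and of its closure made in [11, Section 5]. For a generating cone, the condition $\rho(R)\le\aleph_0$ amounts to the countable domination axiom used in utility theory in [10]. We are not aware of any earlier study of (Q).

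Section 2 establishes the necessary conditions valid in all spaces. Section 3 extends the spreading construction of [5] to infinite-dimensional cones, and shows how to control the recession cone of the resulting set. This construction is not sufficient for closed generating cones of Banach spaces. They are treated in Section 4, where the main step is to exhaust the space by a chain of non-total cones (Theorem 4.2). We use the axiom of choice, but not the Continuum Hypothesis.

## 2. Covers relative to a cone

We first record some elementary facts, all of which are used in [5].

**Lemma 2.1.** *Let $C$ be a convex set and $K$ a convex cone.*

i) *Each $\mathcal I_0(x,C)$ is a convex cone. It contains $v$ as soon as $x+tv\in C$ for arbitrarily large $t$.*

ii) *If $x,x'\in C$ and $0<t\le1$, then $\mathcal I_0(x,C)\subset\mathcal I_0(tx+(1-t)x',C)$. Hence every finite subset of $\mathcal I(C)$ lies in a single inscribed cone.*

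iii) *$\kappa(K)=\mathcal I(K)$, and this cone consists of the limits of those sequences of $K$ which converge within a finite-dimensional subspace.*

iv) *If $C$ contains a translate of $K$, then $\kappa(K)\subset\mathcal I(C)$. If $\Pi$ is a polytope, then $\mathcal I(\Pi+K)\subset\kappa(K)$.*

**Proof of Lemma 2.1.** Points i) and ii) are direct consequences of convexity. Point iii) combines [5, Proposition 1.1] with the equality between the closure and the Klee envelope of a finite-dimensional convex set. The first part of iv) follows from iii). For the second, write $x+nv=q_n+k_n$ with $q_n\in\Pi$ and $k_n\in K$. Then $k_n/n$ tends to $v$ within the span of $\Pi\cup\{x,v\}$. □

The next notion adapts the spreading covers of [5] to problem (Q).

**Definition 2.2.** An *$R$-cover* of $V$ is a family $(V_j)_{j\in J}$ of convex cones, directed upwards by inclusion, such that
$$
V=\bigcup_{j\in J}V_j,\qquad R\subset V_j\quad\text{and}\quad\kappa(V_j)\subset V\quad\forall j\in J.
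$$

If $V\supset R$ is linearly closed, then $V$ alone forms an $R$-cover. In general, the inscribed cones of a set realizing $(R,V)$ form an $R$-cover. The following lemma shows that a large recession cone allows most of them to be discarded.

**Lemma 2.3.** *Let $C$ be a convex set with $0\in C$ and $C+R\subset C$. For a finite-dimensional subspace $F$, pick $x_F$ in the relative interior of $C\cap F$. Then*
$$
\mathcal I_0(x,C)\subset\mathcal I_0(x_F,C)\qquad\forall x\in C\cap(F-R).\tag{1}
$$

**Proof of Lemma 2.3.** Choose $r\in R$ with $x+r\in F$. The point $x+r$ is the midpoint of the points $x$ and $x+2r$ of $C$. Since it belongs to $C\cap F$, we also have $x_F=t(x+r)+(1-t)x'$ for some $x'\in C$ and $0<t\le1$. Apply Lemma 2.1 ii) twice. □

**Proposition 2.4.** *Let $(R,V)$ be realizable. If $\rho(R)$ is finite, then $V$ is linearly closed. If $\rho(R)$ is infinite, then $V$ has an $R$-cover with at most $\rho(R)$ members.*

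**Proof of Proposition 2.4.** Let $C$ realize the pair, with $0\in C$. Take a subspace $E$ of dimension $\rho(R)$ such that $R+E=X$, or equivalently $E-R=X$. Let $F$ range over the spans of the finite subsets of a basis of $E$.

By (1), the cones $\mathcal I_0(x_F,C)$ increase with $F$ and cover $V$. They contain $R$, and their Klee envelopes lie in $V$ by Lemma 2.1 iv). They thus form an $R$-cover, of the required size when $\rho(R)$ is infinite. When $\rho(R)$ is finite, $V=\mathcal I_0(x_E,C)$ is a member of this cover, so $\kappa(V)\subset V$. □

The second necessary condition has no counterpart in [5].

**Proposition 2.5.** *Every realizable pair $(R,V)$ has the following property:*

**(T)** *if $R$ is almost total and $V$ is generating, then $V=\kappa(R)$.*

**Proof of Proposition 2.5.** Let $C$ realize the pair, with $R$ almost total and $V$ generating. Lemma 2.1 iv) gives $\kappa(R)\subset V$.

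Conversely, fix $w\in V$. Since $V$ is generating, there is a finitely generated convex cone $P\subset V$, containing $w$, whose span $F$ is so large that $W=R+F$ is total. By Lemma 2.1 ii), there is $a\in C$ with $a+P\subset C$.

We claim that some $h\in R$ satisfies
$$
2(z+h)-a\in C+F\qquad\forall z\in C.\tag{2}
$$
If $C+F=X$, take $h=0$. Otherwise pick $y\notin C+F=C+W$. For every $z\in C$ we have $y-z\notin W$, and therefore $z-y\in W$. In particular, $a-y=h+f_0$ with $h\in R$ and $f_0\in F$. It follows that $z-a+h=(z-y)-f_0\in W$, whence
$$
2(z+h)-a=a+2(z-a+h)\in C+W.
$$
This proves (2).

Now let $z\in C$. By (2), there is $f\in F$ such that $c=2(z+h)-a-2f$ belongs to $C$. The midpoint $m=z+h-f$ of $a$ and $c$ satisfies $m+P+R\subset C$. If $q$ lies in $\operatorname{ri}P$, the interior of $P$ in $F$, then $f+tq\in P$ for all large $t$. For such $t\ge1$,
$$
z+t(h+q)=m+(f+tq)+(t-1)h\in C.
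$$
As $z$ was arbitrary, $h+\operatorname{ri}P\subset\mathcal R(C)=R$. The set $\operatorname{ri}P$ contains a half-line of direction $w$, so $w\in\mathcal I(R)=\kappa(R)$. □

## 3. A theorem on well-ordered collections of translated cones

As in [5], we look for $C$ among the convex hulls of translated cones. Let $\lambda>0$ be a limit ordinal. Given vectors $a_\alpha$ and convex cones $K_\alpha\supset R$, for $\alpha<\lambda$, put
$$
C=\operatorname{co}\bigcup_{\alpha<\lambda}(a_\alpha+K_\alpha).\tag{3}
$$
Every $x\in C$ can be written as
$$
x=\sum_{\beta\in T}(t_\beta a_\beta+k_\beta),\qquad T\text{ finite},\quad t_\beta>0,\quad \sum_{\beta\in T}t_\beta=1,\quad k_\beta\in K_\beta.\tag{4}
$$
Clearly $R\subset\mathcal R(C)$ and $\bigcup_\alpha K_\alpha\subset\mathcal I(C)$. The difficulty is to keep both cones from growing. We begin with the recession cone.

**Lemma 3.1.** *Let $(W_\alpha)_{\alpha<\lambda}$ be an ascending family of convex cones with union $X$. Assume that, for every $\alpha$,*
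$$
K_\alpha\subset W_\alpha,\qquad \pm a_\beta\in W_\alpha\ \ \forall\beta<\alpha,\qquad a_\alpha\notin W_\alpha\cup(-W_\alpha),\tag{5}
$$
*and that $K_\alpha=R$ for a cofinal set of indices. Then the set (3) satisfies $\mathcal R(C)=R$.*

**Proof of Lemma 3.1.** Let $v\in\mathcal R(C)$. Choose $\alpha$ with $K_\alpha=R$ and $-v\in W_\alpha$. Write $x=a_\alpha+v$ in the form (4), and set $\gamma=\max T$. If $\gamma>\alpha$, then
$$
-t_\gamma a_\gamma=-v-a_\alpha+\sum_{\beta\in T,\ \beta<\gamma}t_\beta a_\beta+\sum_{\beta\in T}k_\beta\in W_\gamma,
$$
contrary to (5). Thus $\gamma\le\alpha$. With the convention $t_\alpha=0$ if $\alpha\notin T$, we obtain
$$
(1-t_\alpha)a_\alpha=-v+\sum_{\beta\in T,\ \beta<\alpha}t_\beta a_\beta+\sum_{\beta\in T}k_\beta\in W_\alpha.
$$
By (5), $t_\alpha=1$. Hence $T=\{\alpha\}$ and $v=k_\alpha\in R$. □

To control the infinity cone we use a notion from [5]. A family of convex sets is *of finite type* if each finite-dimensional subset of the convex hull of its union lies in the convex hull of finitely many members. Theorem 3.5 of [5] produces such families from finite-dimensional sets. Our cones contain $R$, so we need a criterion which allows infinite-dimensional members.

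**Lemma 3.2.** *Let $Q$ be a convex cone, and let $F_\alpha$ be finite-dimensional subspaces with $K_\alpha\subset Q+F_\alpha$. Put*
$$
W_\alpha=Q+\sum_{\beta\le\alpha}F_\beta+\operatorname{span}\{a_\beta:\beta<\alpha\}.\tag{6}
$$
*Assume that the set*
$$
A(G)=\{\alpha<\lambda:-a_\alpha\in W_\alpha+G\}
$$
*is finite for every finite-dimensional subspace $G$. Then the family $(a_\alpha+K_\alpha)_{\alpha<\lambda}$ is of finite type.*

**Proof of Lemma 3.2.** Call a finite set $T$ of indices *$G$-dependent* if there are numbers $t_\beta>0$ such that
$$
-\sum_{\beta\in T}t_\beta a_\beta\in Q+G+\sum_{\beta\in T}F_\beta.
$$
For $\gamma\le\lambda$, let $S(\gamma,G)$ be the union of the $G$-dependent sets all of whose elements are smaller than $\gamma$.

If a $G$-dependent set $T$ has largest element $\alpha$, then $\alpha\in A(G)$, and $T\setminus\{\alpha\}$ is $(G+F_\alpha+\mathbb Ra_\alpha)$-dependent. Therefore
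$$
S(\gamma,G)\subset\bigcup_{\alpha\in A(G),\ \alpha<\gamma}\Big(\{\alpha\}\cup S(\alpha,G+F_\alpha+\mathbb Ra_\alpha)\Big).
$$
This union has finitely many terms. Transfinite induction on $\gamma$, carried out simultaneously for all finite-dimensional $G$, shows that every $S(\gamma,G)$ is finite.

If $x\in C\cap G$, the set $T$ in (4) is $G$-dependent. Thus $C\cap G$ lies in the convex hull of the members indexed by the finite set $S(\lambda,G)$. □

The two lemmas can be applied to one and the same family.

**Theorem 3.3.** *Let $V$ have an $R$-cover with at most $\lambda$ members, where either*

a) *$\lambda=\delta(R)$ is infinite, or*

b) *$\lambda=\rho(R)=\aleph_0$.*

*Then there is a convex set $C$ with $C+R\subset C$ and $\mathcal I(C)=V$. In case a), and in case b) when $R$ is not almost total, we can moreover have $\mathcal R(C)=R$.*

**Proof of Theorem 3.3.** We regard $\lambda$ as an initial ordinal. Put $Q=R-R$ in case a), and $Q=R$ in case b). In both cases $Q+E=X$ for some subspace $E$ of dimension $\lambda$, and for no subspace of smaller dimension.

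Let $(V_j)_{j\in J}$ be the cover, and let $F$ range over the spans of the finite subsets of a basis of $E$. There are at most $\lambda$ pairs of the form
$$
(R,F)\qquad\text{or}\qquad\big(V_j\cap(Q+F),F\big).
$$
List them as $(K_\alpha,F_\alpha)_{\alpha<\lambda}$, each pair being repeated cofinally often. Then $R\subset K_\alpha\subset Q+F_\alpha$, the cones $K_\alpha$ cover $V$, and the cones $Q+F_\alpha$ cover $X$.

We choose the vectors $a_\alpha$ recursively. The cone $W_\alpha$ given by (6) is the sum of $Q$ and of a subspace of dimension less than $\lambda$. It is therefore proper, and we can pick $a_\alpha$ with $-a_\alpha\notin W_\alpha$. In case a), $W_\alpha$ is a subspace, so $a_\alpha\notin W_\alpha$ as well. In case b) with $R$ not almost total, $W_\alpha$ is not total, and we pick $a_\alpha$ outside $W_\alpha\cup(-W_\alpha)$. In these two situations, Lemma 3.1 gives $\mathcal R(C)=R$ for the set (3).

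Next we check the hypothesis of Lemma 3.2. Let $G$ be a finite-dimensional subspace.

In case a), each $\alpha\in A(G)$ provides a vector $g_\alpha\in G\cap(a_\alpha+W_\alpha)$. We have $g_\alpha\notin W_\alpha$, whereas $g_\beta\in W_\alpha$ for all $\beta<\alpha$ in $A(G)$. These vectors are linearly independent, so $A(G)$ has at most $\dim G$ elements.

In case b), the cones $W_\alpha$ form an ascending sequence covering $X$. From some index on, they contain a basis of $G$ and its opposite. Then $W_\alpha+G=W_\alpha$, and $\alpha\notin A(G)$.

The family $(a_\alpha+K_\alpha)$ is thus of finite type, and every half-line of $C$ lies in the convex hull of finitely many of its members. As the cover is directed, this hull is contained in $\Pi+V_j$ for some polytope $\Pi$ and some $j\in J$. By Lemma 2.1 iv), the direction of the half-line belongs to $\kappa(V_j)\subset V$. Hence $\mathcal I(C)=V$. □

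When $V$ is not generating, one spare dimension is enough to adjust the recession cone.

**Lemma 3.4.** *Let $D$ be a convex subset of a proper subspace $Y$ of $X$, with $D+R\subset D$ and $\mathcal I(D)=V$. Then $(R,V)$ is realizable in $X$.*

**Proof of Lemma 3.4.** Translate $D$ so that $0\in D$; then $R\subset D$. For $e\notin Y$, the set
$$
C=R\cup\big(D+(0,1]e\big)
$$
is convex and satisfies $C+R\subset C$. The coordinate along $e$ is bounded on $C$, hence constant on every half-line of $C$. Each such half-line therefore lies in $R$ or in one of the sets $D+te$. It follows that $\mathcal I(C)=V$ and $\mathcal I_0(0,C)=R$, and the latter equality gives $\mathcal R(C)=R$. □

## 4. Closed cones in Banach spaces

For the positive cone of $\ell_2$, the number $\delta(R)$ is zero while $\rho(R)$ is uncountable. Proposition 2.4 and Theorem 3.3 then leave a wide gap. For closed cones of Banach spaces we close it by improving both results.

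We need the open mapping theorem for cones (see [12]): *if a continuous linear operator between Banach spaces maps a closed convex cone $L$ onto the whole target space, then there is a constant $M$ such that every vector $x$ has a preimage in $L$ of norm at most $M\|x\|$.* The series used in the next proof are a classical device in ordered Banach spaces (see [1]).

**Proposition 4.1.** *Let $R$ be a closed convex cone of a Banach space $X$, and let $(R,V)$ be realizable. If $\delta(R)$ is infinite, then $V$ is the union of a directed family of at most $\delta(R)$ linearly closed convex cones containing $R$. If $\delta(R)$ is finite, then $V$ is closed.*

**Proof of Proposition 4.1.** Let $C$ realize the pair, with $0\in C$. For a finite-dimensional subspace $F$, put
$$
C_F=C\cap(R-R+F),\qquad V_F=\mathcal I(C_F).
$$
Then $C_F+R\subset C_F$ and $R\subset V_F\subset V$. We show that $V_F$ is linearly closed.

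Let $v\in\kappa(V_F)=\mathcal I(V_F)$. There are a vector $w$ and points $x_n\in C_F$ such that $w+nv\in\mathcal I_0(x_n,C_F)$ for all $n\ge0$. Write $x_n=r_n-r_n'+f_n$ with $r_n,r_n'\in R$ and $f_n\in F$, and set
$$
u=\sum_{n\ge0}\varepsilon_nr_n,\qquad \varepsilon_n=\frac{2^{-n}}{1+\|r_n\|}.
$$
Since $R$ is closed, $u-\varepsilon_nr_n\in R$. Hence every $x_n$ belongs to $(F+\mathbb Ru)-R$. By Lemma 2.3, applied to $C_F$, a single inscribed cone $K$ of $C_F$ contains all the vectors $w+nv$. Consequently $v\in\mathcal I(K)=\kappa(K)\subset V_F$.

Let now $F$ range over the spans of the finite subsets of a basis of a complement of $R-R$. Each half-line of $C$ lies in some $C_F$, so the directed family $(V_F)$ covers $V$. This proves the first assertion, and shows that $V$ is linearly closed when $\delta(R)$ is finite.

In the latter case, take a finite-dimensional $F$ with $X=R-R+F$. Let $v\in\overline V$, and choose $v_n\in V$ with $\|v_n-v\|\le4^{-n}$. The open mapping theorem, applied to the cone $R\times R\times F$, gives
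$$
v_n-v=r_n-r_n'+f_n,\qquad r_n,r_n'\in R,\quad f_n\in F,\quad \|r_n\|,\|f_n\|\le M4^{-n}.
$$
With $u=\sum_n2^nr_n$, we have $2^{-n}u-r_n\in R$, and thus
$$
v+f_n+2^{-n}u=v_n+r_n'+(2^{-n}u-r_n)\in V.
$$
These vectors tend to $v$ within $F+\mathbb Ru+\mathbb Rv$. Therefore $v\in\kappa(V)=V$. □

For the converse we want to use Lemma 3.1, which calls for an exhaustion of $X$ by non-total cones. Adding vectors to $R$ one at a time does not guarantee this, since the cone might become total at a limit stage. The next theorem supplies the exhaustion. Its proof contains a gliding hump argument in the spirit of Bernstein's lethargy theorem [2].

**Theorem 4.2.** *Let $R$ be a closed convex cone of a Banach space $X$, with $\rho(R)$ infinite. Then $X$ is the union of a family of non-total convex cones containing $R$ which is totally ordered by inclusion.*

**Proof of Theorem 4.2.** Let $E$ be a subspace such that $R+E$ is dense, of the least possible dimension $\mu$.

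Suppose first that $\mu$ is uncountable, and let $\nu$ be its cofinality. Write $E$ as the union of an ascending family $(E_\alpha)_{\alpha<\nu}$ of subspaces of dimension less than $\mu$, and put $D_\alpha=\overline{R+E_\alpha}$. If $D_\alpha$ had an interior point $x$, then $R+E_\alpha+\mathbb Rx$ would be dense, against the choice of $\mu$. Thus each $D_\alpha$ is nowhere dense, and in particular not total. If $\nu$ is uncountable, the union of these cones is sequentially closed and dense. It then equals $X$, and the theorem is proved.

In all the remaining cases, *there is an ascending sequence $(D_n)_{n\ge1}$ of closed convex sets containing $R$, with empty interiors and dense union.* We have just found one when $\mu$ is uncountable and $\nu$ is countable. When $\mu\le\aleph_0$, write $E$ as the union of an ascending sequence of polytopes $\Pi_n\ni0$, and take $D_n=R+\Pi_n$. This set is closed. An interior point $x$ of it would give $R+\operatorname{span}\Pi_n+\mathbb Rx=X$, which is excluded because $\rho(R)$ is infinite.

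Define
$$
p_n(x)=\inf\Big\{\|x-ty\|+\frac tn:\ t\ge0,\ y\in D_n\Big\}.
$$
These functions are sublinear, since $D_n$ is convex. They vanish on $R$: for $x\in R$, take $y=x/t$ and let $t$ tend to $0$. Taking $t=0$ and $t=1$, we also see that
$$
0\le p_{n+1}(x)\le p_n(x)\le\|x\|,\qquad \lim_n p_n(x)=0\qquad\forall x\in X.\tag{7}
$$

This convergence is not uniform on the unit ball. Indeed, there is a point of norm at most $1/n$ outside $D_n$. Separating it from $D_n$, we obtain a linear form $f$ of norm one with $f\le1/n$ on $D_n$. Then $f\le p_n$, and so
$$
\sup_{\|x\|\le1}p_n(x)=1\qquad\forall n\ge1.\tag{8}
$$

**Lemma 4.3.** *For every sequence $s=(s_n)$ of positive numbers tending to $0$, there is $z\in X$ such that both $p_n(z)/s_n$ and $p_n(-z)/s_n$ tend to $+\infty$.*

**Proof of Lemma 4.3.** We construct integers $n_1<n_2<\cdots$ and vectors $x_1,x_2,\dots$ of norm at most one. At step $k$, put $z_k=\sum_{1\le j<k}(-1)^j10^{-j}x_j$. Choose first $n_k$, by (7), and then $x_k$, by (8), so that
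$$
s_n\le20^{-k}\ \ \forall n\ge n_k,\qquad p_{n_k}(\pm z_k)\le\frac{10^{-k}}9,\qquad p_{n_k}(x_k)\ge\frac12.
$$
Let $z=\sum_{j\ge1}(-1)^j10^{-j}x_j$. The terms of index $j>k$ have a sum of norm at most $10^{-k}/9$. By sublinearity,
$$
p_{n_k}\big((-1)^kz\big)\ge10^{-k}\Big(\frac12-\frac29\Big)\ge\frac{10^{-k}}4.\tag{9}
$$
If $n_k\le n<n_{k+1}$, then $p_n\ge p_{n_{k+1}}\ge p_{n_{k+2}}$. Applying (9) to $k+1$ and to $k+2$, which have opposite parities, we get
$$
\min\{p_n(z),p_n(-z)\}\ge\frac{10^{-k-2}}4\ge\frac{2^k}{400}\,s_n.\qquad\square
$$

We can now finish the proof of Theorem 4.2. Fix a free ultrafilter $\mathcal U$ on the positive integers. For every positive sequence $s$ tending to $0$, put
$$
W_s=\big\{x\in X:\ \{n:p_n(x)\le Ms_n\}\in\mathcal U\ \text{ for some }M>0\big\}.
$$
This is a convex cone containing $R$, and it is not total by Lemma 4.3. Given two such sequences $s$ and $s'$, one of the sets $\{n:s_n\le s_n'\}$ and $\{n:s_n'\le s_n\}$ belongs to $\mathcal U$. Hence $W_s\subset W_{s'}$ or $W_{s'}\subset W_s$. Finally, any $x\in X$ belongs to $W_s$ for $s_n=p_n(x)+1/n$, a sequence which tends to $0$ by (7). □

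In the resulting construction, the infinity cone is controlled by keeping the vectors $a_\alpha$ bounded, so no finite type property is needed.

**Proposition 4.4.** *Let $R\subset V$ be closed convex cones of a Banach space $X$. If $\rho(R)$ is infinite, then $(R,V)$ is realizable.*

**Proof of Proposition 4.4.** Let $\mathcal W$ be the chain given by Theorem 4.2. We define recursively cones $W_\alpha\in\mathcal W$ and unit vectors $a_\alpha\notin W_\alpha\cup(-W_\alpha)$.

The cone $W_0$ is arbitrary. For $W_{\alpha+1}$, take a member containing $a_\alpha$ and $-a_\alpha$. At a limit ordinal, stop if the cones already chosen cover $X$, and otherwise take a member containing a point outside their union. Since $\mathcal W$ is a chain, the cones $W_\alpha$ increase strictly. The process therefore stops at some limit ordinal $\lambda$, with $\bigcup_{\alpha<\lambda}W_\alpha=X$.

Put $K_\alpha=R$ for even $\alpha$, and $K_\alpha=V\cap W_\alpha$ for odd $\alpha$. By Lemma 3.1, the set (3) has recession cone $R$. Its infinity cone contains $\bigcup_\alpha K_\alpha=V$.

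On the other hand, $C\subset B+V$, where $B$ is the closed unit ball. If $x+\mathbb R_+v\subset C$, write $x+nv=b_n+v_n$ with $b_n\in B$ and $v_n\in V$. Then $v=\lim v_n/n\in V$. Thus $\mathcal I(C)=V$. □

## 5. The main result

It remains to put the necessary and the sufficient conditions together.

**Theorem 5.1.** *Let $R\subset V$ be convex cones of a real vector space $X$.*

i) *Assume that $\rho(R)$ is countable, as it is whenever $X$ has countable dimension.*

- *If $\rho(R)$ is finite, $(R,V)$ is realizable if and only if $V$ is linearly closed and (T) holds.*
- *If $\rho(R)=\aleph_0$, $(R,V)$ is realizable if and only if $V$ has a countable $R$-cover and (T) holds.*

ii) *Assume that $X$ is a Banach space and that $R$ is closed.*

- *If $\rho(R)$ is finite, $(R,V)$ is realizable if and only if either $V=R$, or $V$ is closed and not generating.*
- *If $\delta(R)$ is finite and $\rho(R)$ is infinite, $(R,V)$ is realizable if and only if $V$ is closed.*
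- *If $\delta(R)$ is infinite, $(R,V)$ is realizable if and only if $V$ is the union of a directed family of at most $\delta(R)$ linearly closed convex cones containing $R$.*

iii) *Assume that $\delta(R)=\rho(R)$ is infinite, as it is whenever $\delta(R)=\dim X$ is infinite. Then $(R,V)$ is realizable if and only if $V$ has an $R$-cover with at most $\delta(R)$ members.*

**Proof of Theorem 5.1.** i) Necessity is given by Propositions 2.4 and 2.5. Assume conversely that the stated conditions hold.

If $R$ is not almost total, then $\rho(R)=\aleph_0$, and Theorem 3.3 b) realizes the pair. If $R$ is almost total and $V$ is generating, then $V=\kappa(R)$ by (T), and $C=R$ realizes it.

There remains the case where $V$ lies in a hyperplane $Y$. By Lemma 3.4, it suffices to find a convex set $D\subset Y$ with $D+R\subset D$ and $\mathcal I(D)=V$. If $\rho(R)$ is finite, take $D=V$. If $\rho(R)=\aleph_0$, the same number computed in $Y$ is also $\aleph_0$. Indeed, it is countable because $R+E=X$ implies $R+(E\cap Y)=Y$, and it is infinite because $Y$ has codimension one. Theorem 3.3 b), applied in $Y$, provides $D$.

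ii) When $\delta(R)$ is finite, Proposition 4.1 shows that $V$ must be closed. If $\rho(R)$ is finite, then $R$ is almost total and $\kappa(R)=R$, so the first statement follows from i). The second follows from Proposition 4.4. In the third, necessity is Proposition 4.1. Sufficiency is Theorem 3.3 a), since the family in question is an $R$-cover.

iii) Combine Proposition 2.4 and Theorem 3.3 a). □

The theorem settles in particular the two extreme cases, $V=R$ and $V=X$. Let us say that $R$ *forces exactness* if every convex subset of $X$ with recession cone $R$ is exact. Note also that, by Lemma 2.1 ii), $\mathcal I(C)=X$ means that $C$ contains a line in every direction.

**Corollary 5.2.** i) *A convex cone $R$ with $\rho(R)$ countable forces exactness if and only if it is a hyperplane, or is linearly closed, generating and almost total.*

ii) *A closed convex cone of a Banach space forces exactness if and only if it is a hyperplane or has non-empty interior.*

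iii) *A closed convex cone $R\ne X$ of a Banach space $X$ is the recession cone of a convex set containing a line in every direction if and only if $R+F\neq X$ for every finite-dimensional subspace $F$.*

**Proof of Corollary 5.2.** Statement iii) is Theorem 5.1 ii) for $V=X$.

Each cone listed in i) and ii) is linearly closed and almost total, and every strictly larger convex cone is generating. By Proposition 2.5, it forces exactness.

Conversely, let $R$ force exactness. Taking $C=R$ shows that $R$ is linearly closed. If $R$ lies in a hyperplane $Y$, then Lemma 3.4 with $D=Y$ realizes $(R,Y)$, so $R=Y$. We may thus assume that $R$ is generating and, the case $R=X$ being obvious, that $(R,X)$ is not realizable.

In the setting of i), Theorem 5.1 i) now shows that $R$ is almost total. In the setting of ii), statement iii) gives $R+F=X$ for some finite-dimensional $F$. Choose finitely many vectors of $R$ whose span contains $F$, and let $p$ be their sum. Then $X=\bigcup_n(R-np)$, and Baire's theorem gives $R$ an interior point. □

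When $\delta(R)$ is large enough, covers disappear from the answer.

**Corollary 5.3.** *Let $R\subset V$ be convex cones of $X$. Assume either that $\delta(R)$ is infinite and at least equal to the cardinal number of $V$, or that $X$ is a separable Banach space, $R$ is closed and $\delta(R)$ is infinite. Then $(R,V)$ is realizable if and only if*
$$
\kappa(R+P)\subset V\quad\text{for every finitely generated convex cone }P\subset V.\tag{10}
$$
*Without either assumption, (10) characterizes the pairs which are realizable in some vector space containing $X$.*

**Proof of Corollary 5.3.** A realizable pair has an $R$-cover by Proposition 2.4, and each $R+P$ lies in one of its members. So (10) is necessary in every space. Conversely, under (10) the cones $R+P$ form an $R$-cover with at most $\max(\aleph_0,\operatorname{card}V)$ members. Theorem 3.3 a) then proves the result under the first assumption, which can always be met by enlarging $X$.

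It remains to show that the second assumption implies $\delta(R)=2^{\aleph_0}=\operatorname{card}X$. This is a standard category argument. For $k\ge1$, the set
$$
M_k=\{(x_1,\dots,x_k)\in X^k:\ x_k\in R-R+\operatorname{span}\{x_1,\dots,x_{k-1}\}\}
$$
is analytic, and so has the Baire property. Its sections in the last variable are proper analytic subspaces, which are meagre by Pettis' theorem. By the Kuratowski–Ulam theorem, $M_k$ is meagre. The Mycielski–Kuratowski theorem now yields a Cantor set in $X$ such that, for every $k$, no $k$-tuple of its distinct points lies in $M_k$ (see [7, Theorems 21.6, 9.9, 8.41 and 19.1]). This Cantor set is linearly independent modulo $R-R$. □

The last two examples show that the criteria i) and ii) of Theorem 5.1 do not extend to each other's setting.

**Example 5.4.** Let $X=\mathbb R[t]$, and let $R_S$ be the cone of polynomials non-negative on $S$, where $S=\mathbb R_+$ or $S=\mathbb R$. Both cones are linearly closed, and both are generating because $4q=(q+1)^2-(q-1)^2$. Given a finite-dimensional subspace $F$, we have $-t^m\notin R_S+F$ for large $m$. Thus $\rho(R_S)=\aleph_0$.

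For any polynomial $q$, either $q$ or $-q$ is bounded below on $\mathbb R_+$. Adding the constants to $R_{\mathbb R_+}$ therefore gives a total cone, and $R_{\mathbb R_+}$ forces exactness. On the other hand, neither $t^m$ nor $-t^m$ belongs to $R_{\mathbb R}+F$ when $m$ is odd and large. So $R_{\mathbb R}$ is not almost total, and $(R_{\mathbb R},X)$ is realizable.

The cone $R_{\mathbb R_+}$ is closed for the norm $\sup_{t\ge0}e^{-t}|q(t)|$. Completeness therefore cannot be omitted from Theorem 5.1 ii).

**Example 5.5.** Let $R$ be the positive cone of a Banach lattice. It is closed and generating, and, as seen in the proof of Corollary 5.2, $\rho(R)$ is finite exactly when $R$ has an interior point. In $\ell_\infty$ or $C[0,1]$, the only possible infinity cone is thus $R$ itself. In $c_0$, $\ell_p$ or $L_p[0,1]$, with $1\le p<\infty$, the possible infinity cones are precisely the closed convex cones containing $R$.

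In particular, take $X=\ell_2$, and let $V$ be the cone of eventually non-negative sequences. The closed cones $\{x:x_k\ge0\ \ \forall k\ge n\}$ form a countable $R$-cover of $V$. Condition (T) holds, since each cone $R+F$ with $F$ finite-dimensional lies in a member of the chain of Theorem 4.2 and so is not total. Yet $V$ is not closed. The pair $(R,V)$ is therefore realizable neither in $\ell_2$ nor in any space $\ell_2\times\mathbb R^n$, although it is realizable in $\ell_2\times\ell_2$.

Problem (Q) remains open in general when $\rho(R)$ is uncountable, $\delta(R)<\rho(R)$, and $R$ is not a closed cone of a Banach space. In that range, Propositions 2.4 and 2.5 still give necessary conditions, and Theorem 3.3 a) a sufficient one.

## References

[1] C. D. Aliprantis, R. Tourky: Cones and Duality, Graduate Studies in Mathematics 84, AMS, Providence (2007).

[2] S. Bernstein: Sur le problème inverse de la théorie de la meilleure approximation des fonctions continues, C. R. Acad. Sci. Paris 206 (1938) 1520–1523.

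[3] A. Brøndsted: The inner aperture of a convex set, Pacific J. Math. 72 (1977) 335–340.

[4] R. Díaz Millán, V. Roshchina: The intrinsic core and minimal faces of convex sets in general vector spaces, arXiv:2107.07730.

[5] E. Ernst, M. Volle: When is a convex cone the cone of all the half-lines contained in a convex set?, J. Convex Analysis 16 (2009) 749–766.

[6] F. Jongmans: Cris et chuchotements des cônes, Bull. Soc. Roy. Sci. Liège 49 (1980) 312–346.

[7] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[8] V. Klee: Convex sets in linear spaces, Duke Math. J. 18 (1951) 443–466.

[9] D. G. Larman: On the inner aperture and intersections of convex sets, Pacific J. Math. 55 (1974) 219–232.

[10] D. McCarthy, K. Mikkola, T. Thomas: Expected utility theory on mixture spaces without the completeness axiom, arXiv:2102.06898.

[11] S. M. Moffat, W. M. Moursi, X. Wang: Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, arXiv:1507.07145.

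[12] S. M. Robinson: Normed convex processes, Trans. Amer. Math. Soc. 174 (1972) 127–140.

[13] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[14] E. Steinitz: Bedingt konvergente Reihen und konvexe Systeme, J. reine angew. Math. 143 (1913) 128–175.
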